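# A short proof of the semiparametric Bernstein–von Mises theorem for the error standard deviation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the Bernstein–von Mises theorem of De Jonge and Van Zanten (2013) for the error standard deviation in fixed design Gaussian regression. The unknown regression function affects the marginal likelihood only through a convex function of the inverse variance, and Jensen's inequality bounds the slope of this function. No general semiparametric theorem and no empirical process theory are needed. The proof also shows that two hypotheses of the original theorem, including the entropy condition, are redundant: posterior contraction at a rate $o(n^{-1/4})$ suffices. For hierarchical spline priors this lowers the required smoothness from $\beta>d$ to $\beta>d/2$.

**AMS subject classifications:** Primary 62G20; secondary 62F15, 62G08.

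**Keywords and phrases:** Nonparametric regression, error variance, Bernstein–von Mises theorem, integrated likelihood, convexity.

## 1. Introduction

This paper concerns Bayesian inference on the noise level in the regression model

$$Y_i=f_0(x_i)+\sigma_0Z_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points $x_i$ are fixed elements of an arbitrary set $\mathcal X$, and the $Z_i$ are independent $N(0,1)$ variables. The unknown parameters receive independent priors $\Pi_f$ and $\Pi_\sigma$. We write $\Pi(\cdot\,|\,Y)$ for the posterior and $\|g\|_n^2=n^{-1}\sum_i g^2(x_i)$. For many priors a sequence $\varepsilon_n\to0$ is known for which, in probability under the true model,

$$\Pi\big(|\sigma-\sigma_0|+\|f-f_0\|_n\le\varepsilon_n\,\big|\,Y\big)\overset{P_0}{\to}1. \tag{1.2}$$

De Jonge and Van Zanten (2013, Theorem 2.1) proved that the marginal posterior of $\sigma$ can satisfy the same Bernstein–von Mises (BvM) theorem as when $f_0$ is known. They assume that $n\varepsilon_n^2\to\infty$, that $n\varepsilon_n^4\to0$, and that there are measurable sets $\mathcal F_n$ of regression functions with three properties:

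1. Statement (1.2) holds with the restriction $f\in\mathcal F_n$ added to the event.
2. In the model with known $\sigma_0$, the posterior mass of $\{f\in\mathcal F_n:\|f-f_0\|_n\le\varepsilon_n\}$ tends to one in probability.
3. The covering numbers of $\mathcal F_n$ satisfy

$$\int_0^{a\varepsilon_n}\sqrt{\log N(\delta,\mathcal F_n,\|\cdot\|_n)}\,d\delta\to0\quad\text{for all }a>0. \tag{1.3}$$

Their proof, the only one we know of, has three main components. A chaining inequality controls the remainder of a likelihood expansion uniformly in $f$. An adaptation of the general theorem of Castillo (2012) then gives BvM for $1/\sigma^2$. Finally, a delta method in total variation transfers the result to $\sigma$. Other general routes to semiparametric BvM theorems include those of Bickel and Kleijn (2012) and Yang, Cheng and Dunson (2015) and, for weak convergence, those of Castillo and Rousseau (2015) and Rosa (2026). These also leave it to the user to control the effect of the nuisance parameter on the likelihood or the score.

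We prove the theorem without any of the three components. The idea is to integrate over $f$ before making any estimate. Once the prior is conditioned on the ball $\|f-f_0\|_n\le\varepsilon_n$, the log marginal likelihood is the log-likelihood for known $f_0$ plus a cumulant generating function evaluated at $\sigma_0^2/\sigma^2$. By convexity and one Gaussian moment, the slope of this function is $O_{P_0}(n\varepsilon_n^2)$, whatever the prior. This is $o_{P_0}(\sqrt n)$, so the extra term has no effect at the scale $n^{-1/2}$. Taylor's formula and dominated convergence finish the proof.

The argument uses only (1.2) and the two conditions on $\varepsilon_n$. In particular, the special sieves that De Jonge and Van Zanten construct to verify (1.3) for Gaussian and spline priors are no longer needed.

The individual tools have precedents. Parametrizing by the inverse variance is taken from De Jonge and Van Zanten (2013). Integrated likelihoods are central in Bickel and Kleijn (2012), and localized ones in Yang, Cheng and Dunson (2015). Finocchio and Schmidt-Hieber (2020) differentiate a log marginal likelihood with respect to the variance in order to prove inconsistency in a related model. Applying Jensen's inequality to a prior conditioned on a small ball is familiar from Lemma 8.1 of Ghosal, Ghosh and Van der Vaart (2000). Convexity in the inverse temperature and the "annealed" Jensen bound are standard for free energies in statistical mechanics; see Talagrand (2011). Brunel (2026) uses convexity in a different way, to prove parametric BvM theorems for log-concave posteriors. What appears to be new is that the slope bound of Lemma 5.1 can replace uniform control over the regression function.

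Section 2 states the general results. Sections 3 and 4 record their consequences for Gaussian and spline priors. Section 5 contains the complete proof of the main theorem and can be read directly after its statement. The appendix derives (1.2) from the usual conditions on the prior and is not used in that proof.

## 2. General result

### 2.1. Prelude: Known regression function

If $f_0$ is given, the residuals $Y_i-f_0(x_i)$ form a centered normal sample. The classical BvM theorem then approximates the posterior law of $\sqrt n(\sigma-\sigma_0)$ by $N(\Delta_n,I_{\sigma_0}^{-1})$, where

$$\Delta_n=\frac{\sigma_0}{2\sqrt n}\sum_{i=1}^n(Z_i^2-1),\qquad I_{\sigma_0}=\frac2{\sigma_0^2}. \tag{2.1}$$

We shall not use that theorem, but the same approximation is our target for unknown $f_0$. The variables $\Delta_n$ have mean zero and variance $\sigma_0^2/2$, so they are bounded in probability.

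### 2.2. Semiparametric Bernstein–von Mises

Let $\mathcal F$ be a measurable space of functions on $\mathcal X$ such that the evaluations $f\mapsto f(x_i)$ are measurable. This is equivalent to joint measurability of the likelihood. Throughout, the prior is a product $\Pi=\Pi_\sigma\times\Pi_f$ of probability measures on $(0,\infty)$ and $\mathcal F$. We assume that $\Pi_\sigma$ has a Lebesgue density $\pi$ that is continuous and positive at $\sigma_0$. The prior $\Pi_f$ is arbitrary.

**Theorem 2.1.** *Suppose that (1.2) holds for positive numbers $\varepsilon_n$ with $n\varepsilon_n^2\to\infty$ and $n\varepsilon_n^4\to0$. Then*

$$\sup_B\Big|\Pi\big(\sqrt n(\sigma-\sigma_0)\in B\,\big|\,Y\big)-N(\Delta_n,I_{\sigma_0}^{-1})(B)\Big|\overset{P_0}{\to}0, \tag{2.2}$$

*where $B$ ranges over the Borel subsets of $\mathbb R$.*

The first of the three properties listed in the introduction implies (1.2). Hence this result contains Theorem 2.1 of De Jonge and Van Zanten (2013).

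The condition $n\varepsilon_n^4\to0$ cannot be relaxed to $n\varepsilon_n^4=O(1)$. Take $\sigma_0=1$, $f_0=0$ and $x_i=i$. Let $\Pi_f$ be the point mass at $f_1(x)=x^{-1/4}$, and give $\sigma^{-2}$ a standard exponential prior. The posterior law of $\sigma^2$ is then that of $(S+2)/\chi^2_{n+2}$, where

$$S=\sum_{i=1}^n(Z_i-i^{-1/4})^2=n+2\sqrt n(\Delta_n+1)+O_{P_0}(n^{1/4}).$$

By the central limit theorem for $\chi^2_{n+2}$, the posterior law of $\sqrt n(\sigma-1)-\Delta_n$ tends weakly, in probability, to $N(1,1/2)$. So (2.2) fails. Since $\|f_1\|_n\le\sqrt2\,n^{-1/4}$, condition (1.2) nevertheless holds with $\varepsilon_n=2n^{-1/4}$.

The hypothesis of Theorem 2.1 can be replaced by conditions on the prior.

**Theorem 2.2.** *Let $0<\tilde\varepsilon_n,\bar\varepsilon_n\le\varepsilon_n$, with $n\tilde\varepsilon_n^2\gtrsim\log n$ and $n\varepsilon_n^4\to0$, and let $c_1,c_2>0$. Assume that for each $c_3>1$ one can find $c_4>0$ and measurable sets $\mathcal F_n\subset\mathcal F$ such that, for large $n$,*

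$$\Pi_f(\|f-f_0\|_n\le\tilde\varepsilon_n)\ge c_1e^{-c_2n\tilde\varepsilon_n^2}, \tag{2.3}$$

$$\Pi_f(\mathcal F\setminus\mathcal F_n)\le e^{-c_3n\tilde\varepsilon_n^2}, \tag{2.4}$$

$$\log N(\bar\varepsilon_n,\mathcal F_n,\|\cdot\|_n)\le c_4n\bar\varepsilon_n^2. \tag{2.5}$$

*Then (2.2) holds.*

*Proof.* Theorem A.1 gives (1.2) for a multiple of $\varepsilon_n$, so Theorem 2.1 applies. □

Theorem 2.2 of De Jonge and Van Zanten (2013) assumes in addition that (1.3) holds and that $\Pi_\sigma$ is supported on a compact interval. There $\sigma_0$ must be understood to be an interior point, since at an endpoint the posterior of $\sqrt n(\sigma-\sigma_0)$ lives on a half-line.

## 3. Gaussian process priors

Let $\Pi_f$ be the law of a centered Gaussian random element $W$ of $C([0,1]^d)$, with reproducing kernel Hilbert space $\mathbb H$. For continuous $f_0$, define

$$\varphi_{f_0}(\varepsilon)=\inf_{h\in\mathbb H:\,\|h-f_0\|_\infty<\varepsilon}\|h\|_{\mathbb H}^2-\log\mathbb P(\|W\|_\infty<\varepsilon).$$

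**Theorem 3.1.** *If $\varphi_{f_0}(\varepsilon_n)\le n\varepsilon_n^2$ for positive numbers $\varepsilon_n$ with $n\varepsilon_n^4\to0$, then (2.2) holds.*

*Proof.* The hypothesis puts $f_0$ in the closure of $\mathbb H$. As $\varphi_{f_0}$ is nonincreasing, we may assume that $\varepsilon_n\ge n^{-1/3}$. In this situation Theorem 2.1 of Van der Vaart and Van Zanten (2008) provides, for each $C>1$ and all large $n$, measurable sets $B_n$ with

$$\mathbb P(\|W-f_0\|_\infty<2\varepsilon_n)\ge e^{-n\varepsilon_n^2},\qquad \mathbb P(W\notin B_n)\le e^{-Cn\varepsilon_n^2},$$

$$\log N(3\varepsilon_n,B_n,\|\cdot\|_\infty)\le6Cn\varepsilon_n^2.$$

Since $\|\cdot\|_n\le\|\cdot\|_\infty$, Theorem 2.2 applies with $\tilde\varepsilon_n=2\varepsilon_n$, $\bar\varepsilon_n=3\varepsilon_n$ and $C=4c_3$. □

This removes the assumptions on sample path regularity and on the entropy of the unit ball of $\mathbb H$ from Theorem 3.1 of De Jonge and Van Zanten (2013). For their Matérn and Riemann–Liouville examples the admissible smoothness range stays the same, because the rate condition already determines it.

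## 4. Hierarchical spline-based priors

Fix $q\ge2$, and let $B_j^m$ be the tensor-product B-splines of order $q$ on $[0,1]^d$ with simple knots at the multiples of $1/m$. As in Section 4 of De Jonge and Van Zanten (2013), let $\Pi_f$ be the law of $\sum_j\xi_jB_j^J$. Here the $\xi_j$ are independent $N(0,1)$ variables, and the grid size $J$ is independent of them, with geometric weights on $J^d$.

**Theorem 4.1.** *If $f_0\in C^\beta([0,1]^d)$ with $d/2<\beta\le q$, then (2.2) holds.*

*Proof.* We use Theorem 4.2 of De Jonge and Van Zanten (2012), in the form quoted in Section 4 of their 2013 paper. It states that for $\beta\le q$ this prior satisfies (2.3)–(2.5), even in the uniform norm and with $c_3$ arbitrarily large. The sequences $\tilde\varepsilon_n$ and $\bar\varepsilon_n$ equal $n^{-\beta/(d+2\beta)}$ up to logarithmic factors. They are $o(n^{-1/4})$ when $\beta>d/2$, so Theorem 2.2 applies. □

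De Jonge and Van Zanten (2013) require $\beta>d$ in order to verify (1.3), and leave open whether a larger range is possible.

## 5. Proof of the general theorem

Replace $Y_i$, $f$ and $\sigma$ by $(Y_i-f_0(x_i))/\sigma_0$, $(f-f_0)/\sigma_0$ and $\sigma/\sigma_0$. This divides $\varepsilon_n$ by $\sigma_0$, preserves the assumptions on the prior, and leaves the distance in (2.2) unchanged. We may therefore assume that $f_0=0$ and $\sigma_0=1$, so that $Y=Z$ under $P_0$.

We identify $f$ with the vector $(f(x_1),\dots,f(x_n))$ and write $|\cdot|$ for the Euclidean norm. Thus $|f|=\sqrt n\|f\|_n$ and $|Z|^2=n+2\sqrt n\Delta_n$. With $\theta=\sigma^{-2}$, the likelihood ratio is

$$\frac{p_{\sigma,f}}{p_{1,0}}(Z)=\theta^{n/2}e^{-\theta|Z-f|^2/2+|Z|^2/2}=e^{\lambda_n(\theta)+\theta H_f}, \tag{5.1}$$

where

$$\lambda_n(\theta)=\frac n2(\log\theta-\theta+1)-\sqrt n(\theta-1)\Delta_n,\qquad H_f=\langle Z,f\rangle-\frac12|f|^2.$$

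The following lemma is the only estimate we need that involves the regression function.

**Lemma 5.1.** *Let $\nu$ be a nonrandom probability measure on $\{f\in\mathbb R^n:|f|\le r\}$, and put $K(\theta)=\log\int e^{\theta H_f}\,\nu(df)$. Then*

$$\mathbb E_0\sup_{0\le\theta\le2}|K'(\theta)|\le4r+5r^2.$$

*Proof.* For fixed $Z$, the function $K$ is the cumulant generating function of a bounded variable, so it is smooth and convex. Let $m=K'(0)=\int H_f\,\nu(df)$. The convex function $G(\theta)=K(\theta)-m\theta$ satisfies $G(0)=G'(0)=0$ and is therefore nonnegative. For $0\le\theta\le2$,

$$0\le G'(\theta)\le G(3)-G(2)\le G(3)=K(3)-3m,$$

and so $|K'(\theta)|\le K(3)+4|m|$. Now $\mathbb E_0|m|\le\int\mathbb E_0|H_f|\,\nu(df)\le r+r^2/2$, and by Jensen's inequality

$$\mathbb E_0K(3)\le\log\int\mathbb E_0e^{3H_f}\,\nu(df)=\log\int e^{3|f|^2}\,\nu(df)\le3r^2.\qquad\square$$

*Proof of Theorem 2.1.* Put $r_n=\sqrt n\varepsilon_n$, so that $r_n\to\infty$. By (1.2), the rectangle

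$$A_n=\{|\sigma-1|\le\varepsilon_n\}\times\{|f|\le r_n\}$$

has posterior mass tending to one in probability. In particular, it has positive prior mass for large $n$. Conditioning the posterior on $A_n$ changes every probability by at most $\Pi(A_n^c\,|\,Y)$, so it suffices to prove (2.2) for the conditioned posterior.

Let $K_n$ be the function of Lemma 5.1 for $\nu=\Pi_f(\cdot\mid|f|\le r_n)$. Then $L_n=\sup_{0\le\theta\le2}|K_n'(\theta)|$ satisfies

$$\mathbb E_0L_n/\sqrt n\le4\varepsilon_n+5\sqrt n\varepsilon_n^2\to0. \tag{5.2}$$

By (5.1) and the product form of the prior, the conditioned posterior density of $h=\sqrt n(\sigma-1)$ is proportional to

$$q_n(h)=1_{|h|\le r_n}\,\frac{\pi(\sigma)}{\pi(1)}\,e^{\lambda_n(\theta)+K_n(\theta)-K_n(1)},\qquad \sigma=1+\frac h{\sqrt n},\quad\theta=\sigma^{-2}.$$

We compare $q_n$ with $g_n(h)=e^{2\Delta_nh-h^2}$, which is proportional to the $N(\Delta_n,1/2)$ density.

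Uniformly in $|h|\le r_n$, Taylor's formula gives

$$\sqrt n(\theta-1)=-2h\,(1+O(\varepsilon_n)),\qquad\frac n2(\log\theta-\theta+1)=-h^2(1+O(\varepsilon_n)).$$

In particular, for large $n$ we have $\theta\in[0,2]$ and $|K_n(\theta)-K_n(1)|\le3|h|L_n/\sqrt n$. Consequently

$$\Big|\log\frac{q_n(h)}{g_n(h)}\Big|\le\eta_n(1+h^2)\quad\text{for }|h|\le r_n,$$

where, for an absolute constant $C$,

$$\eta_n=C\varepsilon_n(1+|\Delta_n|)+\frac{3L_n}{\sqrt n}+\sup_{|\sigma-1|\le\varepsilon_n}\Big|\log\frac{\pi(\sigma)}{\pi(1)}\Big|.$$

By (5.2), the tightness of $\Delta_n$ and the assumption on $\pi$, we have $\eta_n\to0$ in probability.

Fix $T>0$ and $\eta\in(0,1/2)$. On the event $\{|\Delta_n|\le T,\ \eta_n\le\eta\}$,

$$\int|q_n-g_n|\le\int\Big(e^{\eta(1+h^2)}-1+1_{|h|>r_n}\Big)e^{2T|h|-h^2}\,dh.$$

For fixed $T$, dominated convergence shows that the right side is arbitrarily small when $\eta$ is small and $n$ is large. By Chebyshev's inequality the event has probability at least $1-T^{-2}-o(1)$. Hence $\int|q_n-g_n|\to0$ in probability. Finally, $\int g_n=e^{\Delta_n^2}\int e^{-h^2}dh>1$, so

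$$\int\Big|\frac{q_n}{\int q_n}-\frac{g_n}{\int g_n}\Big|\le\frac{2\int|q_n-g_n|}{\int g_n}\overset{P_0}{\to}0.$$

This proves (2.2). □

## Appendix A: Contraction rate theorem for fixed design regression

### A.1. Statement of the result

We include the following result to make Theorem 2.2 self-contained. Its proof follows the testing method of Ghosal, Ghosh and Van der Vaart (2000). De Jonge and Van Zanten (2013, Theorem A.1) treat priors on $\sigma$ with compact support. Tests that allow an unbounded variance were given by Salomond (2018) and Jeong (2025).

**Theorem A.1.** *Assume the hypotheses of Theorem 2.2, with $n\varepsilon_n^4\to0$ weakened to $\varepsilon_n\to0$. Then, for some constant $M$, (1.2) holds with $M\varepsilon_n$ in place of $\varepsilon_n$.*

### A.2. Proof of the theorem

Standardize as in Section 5, which affects only the constants. Put $r=\sqrt n\varepsilon_n$ and $\tilde r=\sqrt n\tilde\varepsilon_n$, so that $r\ge\tilde r\to\infty$. For $x>0$ and a unit vector $u$ we use the bounds

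$$\mathbb P(\langle Z,u\rangle>x)\le e^{-x^2/2},\qquad\mathbb P\big(\big||Z|-\sqrt n\big|>x\big)\le2e^{-x^2/2}. \tag{A.1}$$

The second holds because the Chernoff bound for the tail of $\chi_n^2$ at $nv^2$ (upper if $v>1$, lower if $0<v<1$) is $e^{-n(v^2-1-2\log v)/2}\le e^{-n(v-1)^2/2}$.

#### A.2.1. Lower bound for the denominator

Let $D_n$ be the integral of (5.1) with respect to the prior. Restrict this integral to $\{|\sigma-1|\le1/n\}\times\{|f|\le\tilde r\}$. By (2.3), this set has prior mass at least a constant times $n^{-1}e^{-c_2\tilde r^2}$. On it, $\lambda_n(\theta)=o_{P_0}(1)$ uniformly, and $\theta\le2$ for large $n$.

Let $\nu=\Pi_f(\cdot\mid|f|\le\tilde r)$. The variable $m=\int H_f\,\nu(df)$ has mean at least $-\tilde r^2/2$ and variance at most $\tilde r^2$. So $m\ge-\tilde r^2$ with probability tending to one, and in that case Jensen's inequality gives

$$\int e^{\theta H_f}\,\nu(df)\ge e^{\theta m}\ge e^{-2\tilde r^2}.$$

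Since $\log n\lesssim\tilde r^2$, there is a constant $C>0$ such that

$$P_0(D_n\ge e^{-C\tilde r^2})\to1. \tag{A.2}$$

We now fix $c_3=C+1$, together with the corresponding $\mathcal F_n$ and $c_4$.

#### A.2.2. A test

By (2.5), we can cover $\mathcal F_n$ by at most $e^{c_4r^2}$ Euclidean balls of radius $r$, with centers $f_j$. Choose unit vectors $u_j$ with $\langle f_j,u_j\rangle=|f_j|$. Put $a=\sqrt{2c_4+2}$, $b=\sqrt{2C+2}$ and

$$E_n=\Big\{\big||Y|-\sqrt n\big|\le r,\ \ \max_j\langle Y,u_j\rangle\le ar\Big\}.$$

By (A.1), $P_0(E_n^c)\le2e^{-r^2/2}+e^{-r^2}\to0$.

Take $\sigma>0$ and $f\in\mathcal F_n$, and choose $j$ with $|f-f_j|\le r$. Under $P_{\sigma,f}$ we can write $Y=f+\sigma Z$ with $Z$ standard normal. Outside an event of probability at most $3e^{-(C+1)r^2}$, we have $\langle Z,u_j\rangle\ge-br$ and $\big||Z|-\sqrt n\big|\le br$. If $E_n$ occurs as well, then

$$|f|\le\langle f,u_j\rangle+2r\le(a+2+b\sigma)r,$$

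$$\sqrt n|\sigma-1|\le\sigma\big||Z|-\sqrt n\big|+|f|+\big||Y|-\sqrt n\big|\le(b\sigma+1)r+|f|.$$

Write $\rho=|\sigma-1|+\|f\|_n$. Since $\sigma\le1+\rho$, these inequalities give

$$\rho\le\big(2a+5+3b(1+\rho)\big)\varepsilon_n.$$

Once $3b\varepsilon_n\le1/2$, this forces $\rho\le M\varepsilon_n$, where $M=2(2a+5+3b)$. So for large $n$,

$$P_{\sigma,f}(E_n)\le3e^{-(C+1)r^2}\quad\text{whenever }f\in\mathcal F_n\text{ and }\rho>M\varepsilon_n. \tag{A.3}$$

#### A.2.3. Conclusion

Bayes' formula, Fubini's theorem, (2.4) and (A.3) yield

$$\mathbb E_0\Big[\Pi(\rho>M\varepsilon_n\,|\,Y)\,1_{E_n}1_{D_n\ge e^{-C\tilde r^2}}\Big]\le e^{C\tilde r^2}\int_{\rho>M\varepsilon_n}P_{\sigma,f}(E_n)\,d\Pi\le4e^{-\tilde r^2}\to0.$$

Together with (A.2) and $P_0(E_n)\to1$, this proves the theorem. □
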